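\documentclass[11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\PoE}{\textup{PoE}}
\newcommand{\Wp}{\mathcal{W}_p}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Short Proof of the Exact Price of Equity\\ for Normalised Binary Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The price of equity is the worst-case factor of welfare lost when an allocation of indivisible goods must be equitable up to one good (EQ1). For normalised binary additive valuations with $r$ agent types, Bhaskar, Misra, Sethia, and Vaish (2023) determined this price for every $p$-mean welfare with $p \le 1$, up to factors depending on $p$.

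We give a short, self-contained proof of their bounds. The upper bound comes from transferring a single good and summing a one-variable inequality over the agents. It treats all $p \le 1$ together and needs no structure theory of Nash-optimal allocations. The proof also gives the exact worst case over this class of instances, when the numbers of agents and goods are unrestricted. For example, the price is $r$ for utilitarian welfare, $(1+\sqrt r)/2$ for the harmonic mean, and the solution of $\Lambda\ln\Lambda=(r-1)/e$ for Nash welfare.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Equal treatment can be expensive. If many agents compete for a few goods, some of them must end up with little, and a rule that keeps all utilities close together then holds everyone else back too. The \emph{price of equity} (\PoE) measures this effect. It is the worst-case ratio between the optimal welfare and the best welfare of an allocation that is \emph{equitable up to one good} (EQ1).

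\citet{BMSV23} studied this ratio for \emph{normalised binary additive} valuations. Here every agent approves the same number of goods, and its utility is the number of approved goods it receives. They measured welfare by the $p$-mean of the utilities, which is the utilitarian welfare at $p=1$ and the Nash welfare at $p=0$. Their main result consists of lower and upper bounds (their Theorems~2 and~4) in terms of the number $r$ of \emph{agent types}, that is, of distinct valuations. For each fixed $p\le1$, the bounds agree up to a constant factor.

Their proof of the upper bounds for $p<1$, the only one we know of, has several stages. It builds on the theory of \citet{BCIZ21} for matroid rank valuations to show that a Nash-optimal allocation maximizes every $p$-mean with $p\le1$. It then truncates this allocation, orders the types, and averages utilities within types and group sizes across types. This leads to three optimization problems, according to the sign of $p$. Each is estimated separately, the one for $p=0$ by means of the Lambert function. Our purpose is to show that the truncation and one elementary inequality are enough.

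\subsection*{Our Contributions and Techniques}

We obtain the bounds of \citet{BMSV23} from an exact formula. Define
\[
c_p := (1-p)^{(1-p)/p}\quad\text{for } p<1,\ p\ne0, \qquad c_0:=1/e, \qquad c_1:=1 .
\]

\begin{theorem}[\textbf{Exact PoE}]
\label{thm:exact}
Let $p\le1$ be real, let $r\ge1$, and let $s:=r-1$. Over normalised binary additive instances with $r$ agent types and any numbers of agents and goods, the price of equity for $p$-mean welfare is the unique solution $\Lambda=\Lambda_p(s)\ge1$ of
\begin{equation}
\label{eq:exact}
\frac{\Lambda-\Lambda^{1-p}}{p} \;=\; c_p\,s ,
\end{equation}
where the left side means $\Lambda\ln\Lambda$ when $p=0$.
\end{theorem}

For instance, the price is $r$ at $p=1$, it is $(1+\sqrt r)^2/4$ at $p=1/2$, and it is $(1+\sqrt r)/2$ at $p=-1$. Each of the following estimates takes a few lines to read off from~\eqref{eq:exact}.

\begin{restatable}[\textbf{PoE lower bounds}]{corollary}{lowerbounds}
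\label{cor:lower}
In the setting of Theorem~\ref{thm:exact}, the price of equity is at least
\begin{enumerate}
\item $s+1$, for $p=1$;
\item $ps/e$, for $p\in(0,1)$;
\item $s/(e\ln s)$, for $p=0$ and $s\ge2$;
\item $2^{1/p}s^{1/(1-p)}$, for $p<0$.
\end{enumerate}
\end{restatable}

\begin{restatable}[\textbf{PoE upper bounds}]{corollary}{upperbounds}
\label{cor:upper}
In the setting of Theorem~\ref{thm:exact}, the price of equity is at most
\begin{enumerate}
\item $1+c_ps\le r$, for every $p\le1$;
\item $\frac2e\cdot\frac{s}{\ln(s/e)}$, for $p=0$ and $s\ge3$;
\item $r^{1/(1-p)}$, for $p<0$.
\end{enumerate}
\end{restatable}

These corollaries imply Theorems~2 and~4 of \citet{BMSV23}, which are listed in Table~\ref{tab:results}.\footnote{The restrictions on $s$ lose nothing. For $p=0$, the earlier lower bound is undefined when $s\le1$, and the earlier upper bound is undefined or negative when $s\le2$ (its original proof assumes $s\ge e^2$). For $p<0$, the earlier upper bounds vanish at $s=0$, where the price is $1$. Theorem~\ref{thm:exact} covers all these values of $s$.}

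\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
& \multicolumn{2}{c|}{\citet{BMSV23}} & This paper\\
\cline{2-4}
\textbf{Welfare} & Lower bound & Upper bound & Upper bound\\
\hline
$p=1$ & $s$ & $1+s$ & $1+s$ (exact)\\
$p\in(0,1)$ & $ps/e$ & $1+2s$ & $1+c_ps$\\
$p=0$ & $\frac{s}{e\ln s}$ & $\frac{s}{\ln(s/e)}$ & $\frac2e\cdot\frac{s}{\ln(s/e)}$\\
$p\in(-1,0)$ & $2^{1/p}s^{\frac1{1-p}}$ & $2^{-1/p}(-1/p)^{\frac1{p(p-1)}}s^{\frac1{1-p}}$ & $(1+s)^{\frac1{1-p}}$\\
$p\le-1$ & $2^{1/p}s^{\frac1{1-p}}$ & $2s^{\frac1{1-p}}$ & $(1+s)^{\frac1{1-p}}$\\
\hline
\end{tabular}
\caption{Explicit bounds on the \PoE{} for normalised binary additive valuations with $r=s+1\ge2$ types. For $p=0$, the lower bound needs $s\ge2$ and the upper bounds need $s\ge3$. Theorem~\ref{thm:exact} gives the exact value in every row.}
\label{tab:results}
\end{table}

The upper bound in Theorem~\ref{thm:exact} takes two steps. First, we start from an allocation that is optimal for the given $p$, so optima for different values of $p$ never have to be compared. We cap all utilities at one more than the minimum. Transferring a single good shows that the capping can be carried out, and that the capped agents held at most $s$ times as much utility as the others. Second, we express the statement ``the welfare ratio is $\rho$'' as the vanishing of a sum with one term per agent. Each term is bounded by a \emph{linear} function of that agent's utility, and adding these bounds gives~\eqref{eq:exact} as an inequality for $\rho$. The number of agents of each type never appears, which removes the averaging and the optimization over group sizes.

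Types are used only to bound the number of approved goods. As a result, the rank bound of \citet[Theorem~3]{BMSV23} extends from $p=1$ to all $p\le1$.

\begin{restatable}[\textbf{Rank bound}]{corollary}{rankbound}
\label{cor:rank}
For every real $p\le1$, the price of equity over normalised binary additive instances whose valuation matrix $(v_i(g))_{i,g}$ has rank $k$ is at most $\Lambda_p(k-1)\le k$.
\end{restatable}

\subsection*{Related Work}

The price of fairness originates with \citet{BFT11} and \citet{CKKK12}, and \citet{BLMS21} studied it for fairness notions that indivisible goods always permit. For EQ1, see \citet{GMT14} and \citet{FSVX19}. \citet{SCD23} treated its utilitarian and egalitarian prices under additive valuations, with the number of agents as the parameter. More recently, \citet{HPXZ26} asked when EQ1 is compatible with approximate envy-freeness. Their Lemma~2 contains a count similar to the one in our Lemma~\ref{lem:truncate}, used for a different purpose.

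The closest work is that of \citet{BMSV23}, and we take four ideas from it. These are truncating an optimal allocation by handing the excess to a poorest agent, counting that agent's approved goods among the untruncated bundles, building lower bounds from disjoint groups of goods, and covering the goods by a row basis. The two-point mean in our Section~\ref{sec:lower} also appears in their lower bound, with an integer parameter. Transfers from rich to poor and tie-breaking by the sum of squares are standard tools (see, e.g., \citealp{BCIZ21}), and the function $\varphi$ below is the power transform of \citet{BC64}. Our contribution is the termwise linear bound that replaces their analysis, together with the exact value it yields. The proofs invoke no result from these papers.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Problem instance.}
There is a finite set $N$ of agents and a finite set $M$ of goods. Agent $i$ has an additive valuation $v_i$ with $v_i(g)\in\{0,1\}$ for each good $g$, and it \emph{approves} $g$ if $v_i(g)=1$. All instances are \emph{normalised}: each agent approves exactly $W\ge1$ goods. Agents with equal valuations have the same \emph{type}. A good is \emph{useful} if some agent approves it, so an instance with $r$ types has at most $rW$ useful goods.

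\paragraph{Allocations and fairness.}
An allocation $A=(A_i)_{i\in N}$ partitions all of $M$ into possibly empty bundles, and gives agent $i$ the \emph{utility} $v_i(A_i)$. It is EQ1 if, whenever $i,k\in N$ and $A_k\ne\emptyset$, some $g\in A_k$ satisfies $v_i(A_i)\ge v_k(A_k\setminus\{g\})$. With binary additive valuations, this holds exactly when any two utilities differ by at most $1$.

\paragraph{Welfare measures.}
Following \citet{BMSV23}, fix a largest set $S$ of agents who can all have positive utility at once. An allocation $A$ with utilities $(x_i)$ has \emph{$p$-mean welfare}
\[
\Wp(A):=\Big(\frac1{|S|}\sum_{i\in S}x_i^p\Big)^{1/p}\quad(p\ne0),
\qquad
\mathcal W_0(A):=\Big(\prod_{i\in S}x_i\Big)^{1/|S|}.
\]
For $p\le0$, the welfare is $0$ if some agent in $S$ has utility $0$. Hence for $p\le0$, an optimal allocation gives positive utility to exactly the agents in $S$. For $p>0$ one may instead take $S=N$, and our proofs apply unchanged.\footnote{Another convention for $p\le0$ first maximizes the number of agents with positive utility, and then their $p$-mean. To cover it, let $S$ be the set of such agents in an optimum under that convention. The EQ1 allocation of Lemma~\ref{lem:truncate} gives positive utility to the same set. Our lower-bound instances have $S=N$.}

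\paragraph{Price of equity.}
The \PoE{} of an instance is $\max_A\Wp(A)\big/\max_{B\text{ is EQ1}}\Wp(B)$. The \PoE{} over a class of instances is the supremum of this ratio.

\subsection{A one-variable function for $p$-means}

Fix a real $p\le1$. For $z>0$ and $\rho\ge1$, let
\[
\varphi(z):=\begin{cases}(z^p-1)/p&\text{if }p\ne0,\\ \ln z&\text{if }p=0,\end{cases}
\qquad\qquad
h(\rho):=-\rho\,\varphi(1/\rho).
\]
For $p>0$, also set $\varphi(0):=-1/p$. The function $\varphi$ is strictly increasing and concave, and $\Wp$ is a strictly increasing function of $\sum_{i\in S}\varphi(x_i)$.

Since $\varphi(1)=0$ and $\varphi'(1)=1$, we have $\varphi(z)\le z-1$, and so $h(\rho)\ge\rho-1$. Both factors $\rho$ and $-\varphi(1/\rho)$ of $h$ are nonnegative and strictly increasing. Thus $h$ is a continuous increasing bijection from $[1,\infty)$ to $[0,\infty)$. Equation~\eqref{eq:exact} reads $h(\Lambda)=c_ps$, so it has exactly one solution $\Lambda\ge1$.

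\begin{claim}
\label{claim:slope}
$\displaystyle\sup_{z>0}\varphi(z)/z=\sup_{z>1}\varphi(z)/z=c_p\le1$.
\end{claim}

\begin{proof}
For $p=1$, the quotient is $1-1/z$. For $p<1$, its derivative has the sign of $z^p-\varphi(z)=1-(1-p)\varphi(z)$. The maximum is therefore at the point $z>1$ where $\varphi(z)=1/(1-p)$. This point is $(1-p)^{-1/p}$, or $e$ if $p=0$, and the quotient there is $c_p$. Finally, $c_p\le1$ because $\varphi(z)\le z-1$.
\end{proof}

\section{Truncating an Optimal Allocation}
\label{sec:truncate}

The next lemma contains all the combinatorics needed for the upper bound.

\begin{lemma}
\label{lem:truncate}
Suppose an instance has at most $(s+1)W$ useful goods. Then there are a $\Wp$-optimal allocation $A$, with utilities $(x_i)$, and an integer $\lambda\ge1$ such that some EQ1 allocation $B$ has utilities $y_i=\min\{x_i,\lambda\}$, and
\begin{equation}
\label{eq:count}
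\sum_{i:\,x_i\le\lambda}x_i\;\ge\; W,
\qquad\qquad
\sum_{i:\,x_i>\lambda}x_i\;\le\; sW .
\end{equation}
\end{lemma}

\begin{proof}
Only agents in $S$ count towards the welfare, so some optimal allocation gives all goods to $S$. Among such optimal allocations, choose $A$ to minimize $\sum_i x_i^2$. Let $j\in N$ be an agent of minimum utility, taken from $S$ if possible, and put $\lambda:=x_j+1$. We claim that
\begin{center}
\emph{every good approved by $j$ is held by an agent $i$ who approves it and has $x_i\le\lambda$.}
\end{center}
Suppose a good violates this, and move it from its holder $i\ne j$ to $j$. The utility of $j$ rises by $1$. The utility of $i$ either stays the same, or falls by $1$ from a value of at least $x_j+2$.
\begin{itemize}
\item Suppose $j\in S$. If the utility of $i$ stays the same, the welfare rises. Otherwise the welfare does not fall, by concavity of $\varphi$, while the sum of squares falls. Either outcome contradicts the choice of $A$.
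\item Suppose $j\notin S$. Then $x_j=0$, and by the choice of $j$ all agents in $S$ have positive utility. After the move, all agents in $S\cup\{j\}$ do. This contradicts the maximality of $S$.
\end{itemize}
This proves the claim. Agent $j$ approves $W$ goods, which gives the first inequality in~\eqref{eq:count}. The second follows because $\sum_ix_i$ is at most the number of useful goods.

To obtain $B$, let each agent $i$ with $x_i>\lambda$ hand $x_i-\lambda$ of its approved goods to $j$. By the claim, $j$ approves none of them. The new utilities are thus $\min\{x_i,\lambda\}\in\{\lambda-1,\lambda\}$, and $B$ is EQ1.
\end{proof}

\section{The Lower Bound on the PoE}
\label{sec:lower}

\begin{proposition}
\label{prop:lower}
The \PoE{} over instances with $r=s+1$ types is at least $\Lambda_p(s)$.
\end{proposition}

\begin{proof}
Fix $z>1$, define $\rho\ge1$ by $h(\rho)=s\varphi(z)/z$, and put $t:=z\rho$. Then
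\[
t\,\varphi(1/\rho)+s\,\varphi(t/\rho)=-z\,h(\rho)+s\,\varphi(z)=0 .
\]
Equivalently, $\rho^p=(t+st^p)/(t+s)$, or $\rho=t^{s/(t+s)}$ if $p=0$. So $\rho$ is the $p$-mean of the numbers $1$ and $t$ with weights proportional to $t$ and $s$.

For a positive integer $b$, let $a:=\lceil tb\rceil$. Take $r$ disjoint groups of $W:=ab$ goods. The first group is approved by $a$ agents and each other group by $b$ agents, with each agent approving just one group. Sharing every group equally gives utility $b$ to $a$ agents and utility $a$ to $sb$ agents. Since $a/b\to t$ as $b\to\infty$, this allocation has welfare $(\rho+o(1))\,b$.

In any allocation, some agent of the first type has utility at most $b$. Hence in an EQ1 allocation all utilities, and so the welfare, are at most $b+1$. Letting $b\to\infty$ shows that the \PoE{} is at least $\rho=h^{-1}(s\varphi(z)/z)$. By Claim~\ref{claim:slope}, the supremum of this over $z>1$ is $h^{-1}(c_ps)=\Lambda_p(s)$.
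\end{proof}

\section{The Upper Bound on the PoE}
\label{sec:upper}

\begin{proposition}
\label{prop:upper}
An instance with at most $(s+1)W$ useful goods has \PoE{} at most $\Lambda_p(s)$.
\end{proposition}

\begin{proof}
Take $A$, $B$, and $\lambda$ from Lemma~\ref{lem:truncate}. The same agents have positive utility in $A$ and in $B$. They all lie in $S$, and they form all of $S$ if $p\le0$. Let $\rho:=\Wp(A)/\Wp(B)\ge1$, which bounds the \PoE{} of the instance from above. Summing over these agents, the definition of $\rho$ becomes
\begin{equation}
\label{eq:zero}
\sum_i y_i^p\,\varphi\Big(\frac{x_i}{\rho\,y_i}\Big)=0 .
\end{equation}
Indeed, the left side is $\frac1p\big(\rho^{-p}\sum_ix_i^p-\sum_iy_i^p\big)$ for $p\ne0$, and $\ln\prod_i\frac{x_i}{\rho y_i}$ for $p=0$.

If $x_i\le\lambda$, then $y_i=x_i$. Since $x_i^{p-1}\ge\lambda^{p-1}$ and $h(\rho)\ge0$, the term of agent $i$ is
\[
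x_i^p\,\varphi(1/\rho)\;=\;-\frac{x_i^{p-1}}{\rho}\,h(\rho)\,x_i\;\le\;-\frac{\lambda^{p-1}}{\rho}\,h(\rho)\,x_i .
\]
If $x_i>\lambda$, then $y_i=\lambda$. Since $\varphi(z)\le c_pz$ by Claim~\ref{claim:slope}, the term of agent $i$ is
\[
\lambda^p\,\varphi\Big(\frac{x_i}{\rho\lambda}\Big)\;\le\;\frac{\lambda^{p-1}}{\rho}\,c_p\,x_i .
\]
Insert these bounds in~\eqref{eq:zero}, cancel $\lambda^{p-1}/\rho$, and apply~\eqref{eq:count}:
\[
h(\rho)\,W\;\le\;h(\rho)\sum_{i:\,x_i\le\lambda}x_i\;\le\;c_p\sum_{i:\,x_i>\lambda}x_i\;\le\;c_p\,sW .
\]
Thus $h(\rho)\le c_ps$, that is, $\rho\le\Lambda_p(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
An instance with $s+1$ types has at most $(s+1)W$ useful goods, so Propositions~\ref{prop:lower} and~\ref{prop:upper} give matching bounds.
\end{proof}

\section{Explicit PoE Bounds}
\label{sec:explicit}

It remains to estimate the root $\Lambda=\Lambda_p(s)$ of~\eqref{eq:exact}. From $h(\Lambda)\ge\Lambda-1$ and $c_p\le1$, we get
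\begin{equation}
\label{eq:linear}
\Lambda\;\le\;1+c_ps\;\le\;1+s\qquad\text{for all }p\le1 .
\end{equation}

\lowerbounds*

\begin{proof}
For $p=1$, equation~\eqref{eq:exact} says $\Lambda=s+1$.

For $p\in(0,1)$, it gives $\Lambda\ge p\,c_ps$, and $1/c_p=\big(1+\frac p{1-p}\big)^{(1-p)/p}\le e$.

For $p=0$ and $s\ge2$, we have $1<\Lambda\le1+s/e\le s$ by~\eqref{eq:linear}. Hence $\Lambda=s/(e\ln\Lambda)\ge s/(e\ln s)$.

For $p=-q<0$, equation~\eqref{eq:exact} gives $\Lambda^{1+q}\ge q\,c_ps$. With $\theta:=q/(1+q)$, convexity of $u\ln u$ yields
\[
(q\,c_p)^\theta=\frac{q^\theta}{1+q}=\theta^\theta(1-\theta)^{1-\theta}\ge\frac12 .
\]
Therefore $\Lambda\ge(q\,c_p)^{\theta/q}s^{1/(1+q)}\ge2^{-1/q}s^{1/(1+q)}$.
\end{proof}

\upperbounds*

\begin{proof}
The first bound is~\eqref{eq:linear}.

For $p=0$ and $s\ge3$, we have $s/e=\Lambda\ln\Lambda\le\Lambda^2$, so $\ln\Lambda\ge\frac12\ln(s/e)>0$. Substituting this in $\Lambda=s/(e\ln\Lambda)$ gives the second bound.

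For $p<0$, combining~\eqref{eq:exact} and~\eqref{eq:linear} gives
\[
\Lambda^{1-p}=\Lambda-p\,c_ps\;\le\;1+(1-p)\,c_ps\;=\;1+(1-p)^{1/p}s\;\le\;1+s .\qedhere
\]
\end{proof}

For $p\ge0$, these bounds are visibly no larger than the earlier upper bounds in Table~\ref{tab:results}. For $p<0$ and $s\ge1$, we have $(1+s)^{1/(1-p)}\le(2s)^{1/(1-p)}\le2s^{1/(1-p)}$. This is the earlier bound for $p\le-1$. It is below the earlier bound for $p\in(-1,0)$, since there $2^{-1/p}>2$ and $(-1/p)^{1/(p(p-1))}>1$.

\rankbound*

\begin{proof}
Choose $k$ agents whose rows span the row space. If none of them approves a good, then its whole column is zero. So at most $kW$ goods are useful, and Proposition~\ref{prop:upper} and~\eqref{eq:linear} apply with $s=k-1$.
\end{proof}

\section{Some Concluding Remarks}

For normalised binary additive valuations, the price of equity for every $p\le1$ follows from the count~\eqref{eq:count} and the inequality $\varphi(z)\le c_pz$. We have not revisited the separate results of \citet{BMSV23} on doubly normalised instances and on binary submodular valuations. In particular, our proof does not need their theorem that the truncated Nash-optimal allocation is best among EQ1 allocations.

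The instances in Section~\ref{sec:lower} use an unbounded number of agents. A natural next question is the exact price when the number of agents is fixed along with the number of types.

\begin{thebibliography}{99}

\bibitem[Bei et~al.(2021)]{BLMS21}
X.~Bei, X.~Lu, P.~Manurangsi, and W.~Suksompong.
The price of fairness for indivisible goods.
\emph{Theory of Computing Systems}, 65, 2021. arXiv:1905.04910.

\bibitem[Benabbou et~al.(2021)]{BCIZ21}
N.~Benabbou, M.~Chakraborty, A.~Igarashi, and Y.~Zick.
Finding fair and efficient allocations for matroid rank valuations.
\emph{ACM Transactions on Economics and Computation}, 9(4), 2021. arXiv:2003.07060.

\bibitem[Bertsimas et~al.(2011)]{BFT11}
D.~Bertsimas, V.~F. Farias, and N.~Trichakis.
The price of fairness.
\emph{Operations Research}, 59(1), 2011.

\bibitem[Bhaskar et~al.(2023)]{BMSV23}
U.~Bhaskar, N.~Misra, A.~Sethia, and R.~Vaish.
The price of equity with binary valuations and few agent types.
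In \emph{SAGT}, 2023. Theorem numbers refer to arXiv:2307.06726.

\bibitem[Box and Cox(1964)]{BC64}
G.~E.~P. Box and D.~R. Cox.
An analysis of transformations.
\emph{Journal of the Royal Statistical Society, Series B}, 26(2), 1964.

\bibitem[Caragiannis et~al.(2012)]{CKKK12}
I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos, and M.~Kyropoulou.
The efficiency of fair division.
\emph{Theory of Computing Systems}, 50(4), 2012.

\bibitem[Freeman et~al.(2019)]{FSVX19}
R.~Freeman, S.~Sikdar, R.~Vaish, and L.~Xia.
Equitable allocations of indivisible goods.
In \emph{IJCAI}, 2019.

\bibitem[Gourv\`es et~al.(2014)]{GMT14}
L.~Gourv\`es, J.~Monnot, and L.~Tlilane.
Near fairness in matroids.
In \emph{ECAI}, 2014.

\bibitem[Hosseini et~al.(2026)]{HPXZ26}
H.~Hosseini, S.~Pathak, L.~Xia, and C.~Zhang.
Simultaneous envy and equitability guarantees.
arXiv:2608.26410, 2026.

\bibitem[Sun et~al.(2023)]{SCD23}
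A.~Sun, B.~Chen, and X.~V. Doan.
Equitability and welfare maximization for allocating indivisible items.
\emph{Autonomous Agents and Multi-Agent Systems}, 37, 2023.

\end{thebibliography}

\end{document}
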